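\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\step}[2]{\medskip\noindent\emph{Step #1: #2}\ }

\begin{document}

\title{Heavy Tails Remove the Extinction Threshold of Cooperation in the Weak Prisoner's Dilemma on Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations and master-equation approximations indicate that scale-free networks sustain cooperation. In this paper, we prove a form of this effect at every fixed intensity of selection and determine which degree distributions produce it. We consider the weak prisoner's dilemma with temptation $b$, accumulated payoffs, asynchronous Fermi imitation and random initial strategies. The network is the configuration model with $N$ nodes, degrees at least two and finite mean degree. If the degree distribution has no exponential moment, then for every $b$ cooperators keep a positive, possibly small, frequency for a time exponential in $N$. The same holds in the snowdrift game. If the distribution has an exponential moment, then for all large $b$ the frequency of cooperators tends to zero and the dynamics stops in polynomial time. For power laws with exponent $\gamma>4$, we show that the equilibrium frequency is of order $b^{-2(\gamma-2)}$ as $b\to\infty$, up to a logarithmic factor.
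\end{abstract}

\maketitle

\section{Introduction}

In a well-mixed population playing the prisoner's dilemma (PD), imitation of successful players eliminates cooperation. When players meet only their neighbors in a network, cooperators can survive in clusters, provided that the temptation to defect is small \cite{NM92,ST98}. Santos and Pacheco found by simulation that scale-free (SF) networks support cooperation far better than regular ones, in both the PD and the snowdrift game (SG) \cite{SP05}. Later simulations located the effect in clusters of cooperators around the hubs \cite{GG07}, and showed that it is sensitive to the way payoffs are accumulated \cite{Masuda07}.

Exact theory on general networks mostly concerns fixation probabilities in the limit of weak selection \cite{Ohtsuki06,Allen17}. At a fixed intensity of selection the general problem is computationally hard \cite{ICN15}, and a recent review reports analytical solutions only on special structures such as stars \cite{Review26}. Large random networks have instead been treated by diffusion approximations \cite{AM12} and approximate master equations \cite{Gleeson11,TH26}. Wang, Li and Wang \cite{WLW23} introduced dynamical approximate master equations (DAMEs) for Fermi imitation on the configuration model, in order to predict equilibrium frequencies and to explain the role of heterogeneity. Their numerical solutions suggest a mechanism. A cooperating hub gains payoff when it is imitated, whereas a defecting hub loses payoff and becomes easy to convert. Such computations cannot decide whether the resulting cooperation is only a long transient, whether a large enough temptation destroys it, or which property of the degree distribution is responsible.

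In this paper, we answer these questions for the stochastic process that the DAMEs approximate. We assume degrees at least two, finite mean degree, random initial strategies and any fixed positive intensity of selection. For the weak PD, in which the sucker's payoff and the punishment are both zero, we prove that
\begin{quote}
the equilibrium frequency of cooperators is positive at every temptation if and only if the degree distribution has no exponential moment.
\end{quote}
In that case a positive frequency lasts for a time exponential in the population size, and this is also true of the SG (Theorem~\ref{thm:heavy}). Otherwise, at large temptation, the frequency tends to zero and the dynamics stops in polynomial time (Theorem~\ref{thm:light}). For power laws with exponent $\gamma>4$ we also find the order of the equilibrium frequency at large temptation, up to a logarithm (Theorem~\ref{thm:freq}).

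The closest earlier results concern epidemics. The epidemic threshold vanishes on power-law networks \cite{PV01,BBCS05,CD09}, and the contact process has a phase of fast extinction exactly when the degrees have an exponential moment \cite{HD20,BNNS21}. Long survival on heavy-tailed networks has also been proved for the SIRS process \cite{LN26}. From this work we borrow the picture of long-lived stars that renew one another along short paths. The proofs, however, do not carry over to games. Adding a cooperator enriches the adjacent defectors, so the dynamics has no evident monotonicity, and a defecting hub with many cooperating neighbors is almost impossible to convert. Cooperators also never disappear spontaneously, as infections do. We handle the first difficulty with a potential for each hub whose drift can be bounded in every configuration. We handle the second with a submartingale, built from connected sets of defectors, that exists on every network.

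\section{Pairwise games on the configuration model}

Let $(p_k)_{k\ge2}$ be a degree distribution with finite mean $z$, and put
\[
q_k=kp_k/z,\qquad \eta(x)=\sum_{k>x}q_k .
\]
We call it \emph{heavy-tailed} if $\sum_kp_ke^{ck}=\infty$ for all $c>0$, and \emph{light-tailed} otherwise. Power laws, including the Barab\'asi--Albert degree distribution used in \cite{WLW23}, are heavy-tailed.

Each of $N$ nodes $v$ independently receives $k_v$ half-edges, with $k_v$ drawn from $(p_k)$. One half-edge is added if necessary to make the total $H$ even, and the half-edges are paired uniformly at random. Neighbors are counted with multiplicity. We write \emph{whp} for ``with probability tending to one as $N\to\infty$'', all other parameters being fixed. We use local convergence \cite[Chapter 4]{vdH24}: for each $r$, the fraction of nodes $v$ whose ball $B(v,r)$ has a given shape converges in probability to the probability of that shape in the \emph{limit tree}. In this tree the root has degree distribution $(p_k)$, and all other nodes have independent degrees with distribution $(q_k)$.

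We take the punishment to be $P=0$, as in \cite{WLW23}, and scale the reward to $R=1$. The temptation is $T=b>1$ and the sucker's payoff is $S\le1$. The weak PD is $S=0$, and the SG has $0<S<1$. A node with $j_v$ cooperating neighbors has the accumulated payoff
\[
\pi_v=\begin{cases}j_v+S(k_v-j_v)&\text{if $v$ cooperates},\\ bj_v&\text{if $v$ defects}.\end{cases}
\]
At rate one, each node $v$ picks a random neighbor $u$ and copies its strategy with probability $\phi(\pi_u-\pi_v)$, where
\[
\phi(x)=\frac1{1+e^{-\alpha x}}
\]
and $\alpha>0$ is the intensity of selection. Note that $\phi(x)=e^{\alpha x}\phi(-x)\le e^{\alpha x}$, and that $\phi(-x)\ge e^{-\alpha x}/2$ for $x\ge0$. A change of strategy is called a \emph{flip}. We denote the generator of this Markov chain by $\cL$ and call $\cL f$ the \emph{drift} of $f$.

Initially the nodes cooperate independently with probability $\rho_0\in(0,1)$. Let $\rho(t)$ be the fraction of cooperators at time $t$. As in the DAMEs, the equilibrium is defined by letting $N\to\infty$ first. The lower equilibrium frequency is
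\[
\rho_-=\liminf_{t\to\infty}\ \liminf_{N\to\infty}\ \frac1t\int_0^t\E\rho(u)\,du,
\]
and the upper one, $\rho_+$, is defined with $\limsup$ in both places.

\section{Drift estimates for hubs and for defectors}

\subsection{Routes between hubs}

Fix an integer $M_0$ with $\eta(M_0)\le1/8$, and call a node \emph{low} if its degree is at most $M_0$. Given $L\ge M_0$, call a node \emph{large} if its degree exceeds $L$. A \emph{hub} is a large node such that
\begin{itemize}
\item its half-edges lead to distinct nodes, at least half of which are low;
\item none of these nodes is large or has a second edge to a large node.
\end{itemize}
Different hubs have disjoint neighborhoods. In the limit tree, the neighbors of the root satisfy the second condition independently, each with probability
\[
\chi_L=\sum_{k\le L}q_k(1-\eta(L))^{k-1}.
\]
By dominated convergence, $\chi_L\to1$ as $L\to\infty$.

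Given $M\le L$, a \emph{route} from a hub $h$ is a path $h,v_1,\dots,v_r$ with $r\ge1$, in which $v_1,\dots,v_{r-1}$ have degree at most $M$ and $v_r$ is not large. The next lemma plays the role of the embedded expanders of \cite{BNNS21}. It allows an arbitrary choice of neighbors as sources, because we cannot control which neighbors of a hub cooperate.

\begin{lemma}\label{lem:routes}
Let $p_2<1$ and $0<\varepsilon<1$. There are constants $A$ and $L_0\ge M\ge M_0$, depending only on $(p_k)$ and $\varepsilon$, with the following property. Let $K>L\ge L_0$ and $\nu>0$. Suppose that whp there are at least $n=\lfloor\nu N\rfloor$ hubs with degrees in a given subset of $[K,2K]$, and let $W$ be the first $n$ of them. Then whp the following holds for every set of nodes $X$. If at least $n/K^2$ hubs of $W$ have at least $\varepsilon K$ neighbors in $X$, then all but at most $\varepsilon n$ hubs of $W$ have a route to $X$ of length at most
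\[
\ell=A\log(K/\nu).
\]
\end{lemma}

\begin{proof}
Put $q=(1-q_2)/2$, $\omega=6/\varepsilon$, $\xi=qe^{-2\omega}/4$ and $c=q/(4\omega)$. Choose $M\ge M_0$ with $\eta(M)\le\xi/10$, and put $\beta=\xi/(20M)$. Choose $L_0\ge M$ with $\eta(L_0)\le\beta$, and large enough for the estimates below that need $K$ large.

Let $n_1=\lceil n/K^2\rceil$. It suffices to treat sets $X$ made of exactly $\lceil\varepsilon K\rceil$ neighbors of each of $n_1$ hubs. Such a set has size $s\ge\varepsilon Kn_1$, and there are at most $(eK^24^K)^{n_1}\le e^{2Kn_1}$ of them.

\step{1}{Explore the network from $X$.}
Reveal the degrees and all edges at large nodes. This determines $W$, and the remaining half-edges are paired uniformly. Every neighbor of a hub still has an unpaired half-edge. Fix one and call it the \emph{port} of that neighbor.

Fix $X$ and declare its ports active, of generation $0$. Repeatedly take an active half-edge of the lowest generation and reveal its partner. The pairing is \emph{good} if the partner belongs to a node of degree at most $M$ that had no paired half-edge before. In that case the other half-edges of that node become active, in the next generation. Paired half-edges cease to be active. Stop after $\lfloor\beta N\rfloor$ pairings, or when nothing is active.

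Each pairing touches at most two nodes. So, on an event for the degrees that holds whp, the number of half-edges that are paired or would not give a good pairing is always at most
\[
\bigl(\eta(M)+2M(\eta(L)+\beta)+o(1)\bigr)H\le\xi H/2 .
\]
Hence each pairing fails to be good with probability at most $\xi$. It is good and finds a node of degree at least three with probability at least $q$.

\step{2}{Bound the number of generations.}
Let $a_i$ be the number of active half-edges after $i$ pairings. A good pairing with a node of degree $k$ changes $a_i$ by $k-2\ge0$, and any other pairing lowers it by at most two. Given the past,
\[
\E e^{-\omega(a_{i+1}-a_i)}\le\xi e^{2\omega}+1-q+qe^{-\omega}\le1-q/4\le e^{-\omega c}.
\]
Thus $e^{-\omega(a_i-ci)}$ is a supermartingale. Except with probability $e^{-\omega s/2}\le e^{-3Kn_1}$, we have $a_i>s/2+ci$ throughout, and all $\lfloor\beta N\rfloor$ pairings are made.

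On this event, let $i_g$ be the number of pairings made before generation $g$ is started. At that moment all active half-edges have generation $g$, and each pairing uses at most two of them. Hence $i_{g+1}\ge(1+c/2)i_g+s/4$. Since $s\ge\varepsilon n/K$, at most $A\log(K/\nu)-2$ generations are used, for a suitable $A$.

\step{3}{Count the hubs that are reached.}
Call a hub \emph{reached} if the port of one of its low neighbors is active at the start or becomes paired. On the event of Step 2, a reached hub has a route to $X$ of length at most $\ell$. A fixed set of at least $\varepsilon n$ hubs has at least $\varepsilon nK/2$ such ports. While none of these hubs is reached, each pairing hits one of the ports with probability at least $\varepsilon nK/(2H)$. The probability that $\lfloor\beta N\rfloor$ pairings all miss them is at most $e^{-\beta\varepsilon Kn/(3z)}$. The total probability of failure is therefore at most
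\[
e^{2Kn_1}\left(e^{-3Kn_1}+2^ne^{-\beta\varepsilon Kn/(3z)}\right),
\]
which tends to zero when $K$ is large.
\end{proof}

\subsection{A potential for the hubs}

In the setting of Lemma~\ref{lem:routes}, we give each $h\in W$ a \emph{potential} $f_h\in[0,1]$ and put $\Phi=\sum_{h\in W}f_h$. Call $h$ \emph{empty} if $h$ and all its neighbors defect. If $h$ is not empty, $f_h$ will be a positive function of $j_h$ and the strategy of $h$, to be chosen in Section~\ref{sec:results}. Let $w$ be its value when $h$ defects and $j_h=1$.

If $h$ is empty, let $r_h\ge2$ be the length of the shortest route from $h$ to a cooperator, and set
\[
f_h=\begin{cases}w\lambda^{r_h-1}&\text{if }r_h\le\ell,\\0&\text{otherwise},\end{cases}
\qquad\text{where }\lambda=\frac{\phi(-1-bM)}{3M}.
\]

\begin{lemma}\label{lem:empty}
Let $S\ge-1/K$. Then $\cL f_h\ge f_h$ whenever $h$ is empty. One flip changes $\Phi$ by at most $J=LM^\ell$, and there are always at least $\Phi/J$ cooperators.
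\end{lemma}

\begin{proof}
The first claim is clear if $f_h=0$. Otherwise take a shortest route $h,v_1,\dots,v_r$ to a cooperator. The node $v_{r-1}$ defects and earns at most $bM$, while $v_r$ earns at least $-1$. So $v_{r-1}$ flips at rate at least $3\lambda$, which multiplies $f_h$ by at least $1/\lambda$. Only a flip of $v_r$ can lower $f_h$, and it has rate at most one. Thus
\[
\cL f_h\ge\bigl(3\lambda(1/\lambda-1)-1\bigr)f_h\ge f_h .
\]
A node is the endpoint of routes of length at most $\ell$ from at most $J$ hubs, and the flip of a hub affects only its own potential. This gives the second claim. The third follows because $\Phi=0$ when all nodes defect.
\end{proof}

We also need a standard drift estimate, in the style of \cite{Hajek82}.

\begin{lemma}\label{lem:drift}
Let $g>0$ and $0<x_1<\min(x_0,x_2)$ be constants. Suppose that $\Phi\ge x_0n$ initially, that one flip changes $\Phi$ by at most a constant $J$, and that $\cL\Phi\ge gn$ whenever $x_1n\le\Phi\le x_2n$. Then for each $x<x_2$ there are $t_0,\delta>0$, depending only on these constants and $\nu$, such that whp $\Phi\ge x_1n$ throughout $[0,e^{\delta N}]$ and $\Phi\ge xn$ throughout $[t_0,e^{\delta N}]$.
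\end{lemma}

\begin{proof}
Let $Y=e^{-s\Phi}$ for a small constant $0<s\le1/J$. The total flip rate is at most $N$. When $x_1n\le\Phi\le x_2n$, we get $\cL Y\le(-sgn+s^2J^2N)Y\le-sgnY/2$. When $\Phi>x_2n$, we have $\cL Y\le2NY$. So, for a constant $C$,
\[
\cL Y\le-sgnY/2+Cne^{-sx_2n}
\]
until the first time $\tau$ at which $\Phi<x_1n$. Dynkin's formula gives
\[
e^{-sx_1n}\,\Prob(\tau\le t)\le e^{-sx_0n}+Cnte^{-sx_2n},
\]
which proves the first claim. The same drift bound gives
\[
\E[Y_t;\tau>t]\le e^{-sgnt/2}+\frac{2C}{sg}e^{-sx_2n}.
\]
So at $t_0=2x_2/g$ we have $\Phi\ge(x+x_2)n/2$ whp. We may assume $x>x_1$, and we apply the first claim from time $t_0$ with $x$ in place of $x_1$.
\end{proof}

\subsection{A submartingale for the defectors}

Give each node $v$ and each set of nodes $\Gamma$ the weights
\[
y_v=k_ve^{\alpha(k_v-b)},\qquad y(\Gamma)=\prod_{v\in\Gamma}y_v .
\]
For a node $o$, let $Z_o^*$ be the sum of $y(\Gamma)$ over all connected sets $\Gamma$ that contain $o$. Let $Z_o$ be the same sum restricted to sets consisting of defectors.

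\begin{lemma}\label{lem:sub}
On every finite network, and from every initial configuration $\sigma$,
\begin{align}
\E\int_0^\infty\mathbf 1\{o\text{ cooperates and has a defecting neighbor}\}\,dt&\le\frac{Z_o^*}{\phi(-b)},\label{eq:time}\\
\Prob(o\text{ ever cooperates})&\le1-\frac{Z_o(\sigma)}{Z_o^*}.\label{eq:ever}
\end{align}
\end{lemma}

\begin{proof}
The drift of $Z_o$ is a sum over the edges that join a cooperator $v$ to a defector $u$. On such an edge $\pi_v\le k_v$ and $\pi_u\ge b$. Through this edge, $u$ flips at rate at most $\phi(k_v-b)$, and $v$ flips at rate at least
\[
\phi(b-k_v)/k_v=\phi(k_v-b)/y_v .
\]
Let $Z_{o,u}$ be the part of $Z_o$ that comes from sets containing $u$. A flip of $u$ lowers $Z_o$ by $Z_{o,u}$. A flip of $v$ adds the set $\Gamma\cup\{v\}$ for every $\Gamma$ counted in $Z_{o,u}$, and it adds the set $\{o\}$ if $v=o$. It therefore raises $Z_o$ by at least $y_v(Z_{o,u}+\mathbf 1\{v=o\})$.

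The edge thus contributes at least $\phi(-b)\mathbf 1\{v=o\}$ to $\cL Z_o$. In particular, $Z_o$ is a submartingale with values in $[0,Z_o^*]$. Dynkin's formula gives \eqref{eq:time}. Optional stopping gives \eqref{eq:ever}, because $Z_o=0$ when $o$ cooperates.
\end{proof}

\section{Evolutionary outcomes on networks}\label{sec:results}

\subsection{Persistence of cooperation on heavy-tailed networks}

\begin{theorem}\label{thm:heavy}
Let $(p_k)_{k\ge2}$ be heavy-tailed with finite mean. For all $b>1$, $\alpha>0$ and $\rho_0\in(0,1)$ there is $\delta>0$ such that, for every $S\in[-\delta,1]$, whp
\[
\rho(t)\ge\delta\qquad\text{for all }t\le e^{\delta N}.
\]
In particular, $\rho_-\ge\delta$.
\end{theorem}

A cooperating hub of degree $K$ is lost at a rate exponentially small in $K$. A defecting hub with few cooperating neighbors earns little, so it can be converted at a much higher rate. A defecting hub with many cooperating neighbors resists conversion, but those neighbors serve as sources for other hubs. The potential below combines these three facts.

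\begin{proof}
\step{1}{Choose the hubs.}
Put
\[
\theta=e^{-\alpha},\quad a=\frac{\phi(-1-bM_0)}{M_0},\quad\kappa=\frac{a\theta}8,\quad\mu=\alpha\kappa,\quad\varepsilon=\frac\kappa{4b}.
\]
Take $M,A,L_0$ from Lemma~\ref{lem:routes}. This fixes $\lambda$, and we put $\zeta=\mu/(8A\log(1/\lambda))$. Next fix $L\ge L_0$ with $\chi_L\ge\max(1/2,e^{-\zeta/2})$. Since the tail is heavy, $p_K\ge e^{-\zeta K/4}$ for infinitely many $K$. We take such a $K$, large compared with all the constants chosen so far, and assume $S\ge-1/K$.

In the limit tree, a neighbor of the root that satisfies the second hub condition fails to be low with probability at most $1/4$. By Markov's inequality, a root of degree $K$ is a hub with probability at least $\chi_L^K/2$. Since $p_K\chi_L^K/2>e^{-\zeta K}$, we may apply Lemma~\ref{lem:routes} to the hubs of degree exactly $K$, with $\nu=e^{-\zeta K}$. Then $\ell\le2A\zeta K$, so
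\begin{equation}\label{eq:lambda}
\lambda^\ell\ge e^{-\mu K/4}.
\end{equation}

\step{2}{Bound the drift of one hub.}
For a hub that is not empty, write $j=j_h$ and set
\[
f_h=\begin{cases}1-\theta^{j+1}&\text{if $h$ cooperates},\\ w&\text{if $h$ defects},\end{cases}
\qquad\text{where } w=\frac{(1-\theta)e^{-\alpha(1+b)}}{8K}.
\]

Suppose that $h$ cooperates, so that it earns at least $j-1$. It has at least $K/2-j$ low defecting neighbors, and each flips at rate at least $a$. Each cooperating neighbor flips at rate at most one. Defecting neighbors earn at most $bL$, so $h$ itself flips at rate at most $B\theta^j$, where $B=e^{\alpha(bL+1)}$. Therefore
\[
\cL f_h\ge\theta^j\Bigl[(1-\theta)\bigl(a\theta(K/2-j)_+-j\bigr)-B\Bigr].
\]
For $j\le\kappa K$ the bracket is at least $2(1-\theta)\kappa K-B\ge1$. Hence
\begin{equation}\label{eq:C}
\cL f_h\ge\theta^j\ \text{ if }j\le\kappa K,\qquad\cL f_h\ge-(K+B)e^{-\mu K}\ \text{ if }j>\kappa K.
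\end{equation}

Suppose that $h$ defects and $j\ge1$. It flips at rate at least $e^{-\alpha(1+bj)}/(2K)$, and $f_h$ then rises by at least $(1-\theta)/2$. This contributes at least $2we^{-\alpha b(j-1)}$ to the drift. The potential can fall only if $j=1$, and then by at most $w$ at rate at most one. Hence
\begin{equation}\label{eq:D}
\cL f_h\ge we^{-\alpha bj}.
\end{equation}

Call $h$ \emph{crowded} if $j_h\ge\varepsilon K$, and \emph{rising} if $f_h>0$ and $h$ is not crowded. Put $g=we^{-\mu K/4}$. By Lemma~\ref{lem:empty} and \eqref{eq:lambda}--\eqref{eq:D}, rising hubs have drift at least $g$. Crowded hubs have drift at least $-(K+B)e^{-\mu K}\ge-g/2$. The remaining hubs have nonnegative drift.

\step{3}{Sum over the hubs.}
Consider any configuration with $wn/8\le\Phi\le wn/4$, and let $n_c$ and $n_r$ be the numbers of crowded and rising hubs. A crowded hub has $f_h\ge w$, so $n_c\le n/4$.

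If $n_c<wn/16$, then $n_r\ge\Phi-n_c\ge wn/16$. If $n_c\ge wn/16$, then $n_c\ge n/K^2$, because $w$ is a constant multiple of $1/K$. Lemma~\ref{lem:routes}, applied to the set of cooperators, then shows that at most $\varepsilon n$ hubs have $f_h=0$, so $n_r\ge n/2$. In both cases $n_r\ge\max(n_c,wn/16)$, and
\[
\cL\Phi\ge gn_r-gn_c/2\ge gwn/32 .
\]
Initially $\Phi\ge\rho_0(1-\theta)n/2\ge wn/4$ whp. By Lemma~\ref{lem:drift}, whp $\Phi\ge wn/8$ for a time exponential in $N$. By Lemma~\ref{lem:empty}, there are at least $wn/(8J)$ cooperators during that time. None of the constants depends on $S\in[-1/K,1]$.
\end{proof}

\subsection{Extinction of cooperation on light-tailed networks}

\begin{theorem}\label{thm:light}
Let $(p_k)_{k\ge2}$ be light-tailed and let $\alpha>0$. There are constants $b_0$ and $C_0$ such that, for all $b\ge b_0$, $S\le1$ and $\rho_0\in(0,1)$,
\[
\lim_{t\to\infty}\ \limsup_{N\to\infty}\ \E\sup_{u\ge t}\rho(u)=0,
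\]
and whp no flip occurs after time $N^{C_0}$. In particular, $\rho_+=0$.
\end{theorem}

The degrees may be unbounded, so some cooperators can earn more than their defecting neighbors however large $b$ is. The weights $y_v$ may even have infinite mean, and we therefore use a fractional moment.

\begin{proof}
Fix $c>0$ with $\sum_kp_ke^{ck}<\infty$. Put $s=\min(1,c/(4\alpha))$ and
\[
Q_o=\sum_{\Gamma\ni o\text{ connected}}e^{|\Gamma|}y(\Gamma)^s .
\]

\step{1}{Bound the mean of $Q_o$.}
Condition on the degrees. A prescribed set of $i$ disjoint pairs of half-edges is present with probability
\[
\frac1{(H-1)(H-3)\cdots(H-2i+1)}\le(e/H)^i .
\]
Indeed, the factors in the denominator decrease, and $(H-1)!!\ge(H/e)^{H/2}$. Put $\omega_v=ey_v^s\le k_ve^{1+ck_v/4-s\alpha b}$. By the law of large numbers, there is $b_0$ such that for $b\ge b_0$, whp,
\begin{equation}\label{eq:rec}
\frac eH\sum_vk_v\omega_v(1+c/4)^{k_v}\le\frac{e^{2-s\alpha b}}H\sum_vk_v^2e^{ck_v/2}\le\frac c4 .
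\end{equation}

Every connected set containing $o$ has a spanning tree rooted at $o$. Such a tree is specified by choosing, at each of its nodes, a subset of the half-edges and a partner for each of them. Give a possible tree the factor $\omega_v$ for each node and $e/H$ for each edge. By \eqref{eq:rec} and induction on the depth, the trees that can hang from a given half-edge have total weight at most $c/4$. Hence $\E Q_o\le\omega_o(1+c/4)^{k_o}$. So there is a constant $C$ such that, whp,
\begin{equation}\label{eq:Q}
\E\Bigl[\sum_oQ_o\Bigm|\text{degrees}\Bigr]\le CN .
\end{equation}

\step{2}{Bound the absorption time.}
Since $s\le1$, we have $Z_o^*\le Q_o^{1/s}$. By \eqref{eq:Q}, whp $\sum_oZ_o^*\le(N\log N)^{1/s}$. The dynamics stops when no cooperator has a defecting neighbor. Summing \eqref{eq:time} over $o$ and using Markov's inequality, we find that whp this happens before time $N^{1+1/s}$.

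\step{3}{Select typical nodes.}
Fix $\varepsilon>0$. We say that \emph{most} nodes have a property if the expected fraction of exceptions is at most $\varepsilon+o(1)$. By \eqref{eq:Q}, there is $Q$ such that most nodes have $Q_o\le Q$. Choose $m$ with $e^{\alpha b}(e^{-m}Q)^{1/s}\le\varepsilon$. Then choose $D$ such that most nodes have $|B(o,2m)|\le D$. Call a node \emph{tame} if it has both properties.

Sets with more than $m$ nodes contribute at most $(e^{-m}Q_o)^{1/s}$ to $Z_o^*$, and $Z_o^*\ge y_o\ge e^{-\alpha b}$. So \eqref{eq:ever} gives the following fact.
\begin{quote}
$(*)$ If $o$ is tame and all of $B(o,m)$ defects, then $o$ defects forever with probability at least $1-\varepsilon$.
\end{quote}

Choose $i$ with $(1-(1-\rho_0)^D)^i\le\varepsilon$, and an integer $r\ge\max(m,iD/\varepsilon)$. Let $X$ be the set of tame nodes that have fewer than $iD$ tame nodes within distance $2r$. Each node lies in fewer than $iD$ of the balls $B(o,r)$ with $o\in X$. The limit tree has no leaves, so all but $o(N)$ balls of radius $r$ have at least $r$ nodes. Hence $|X|\le iDN/r+o(N)$, and most nodes lie outside $X$.

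Finally, there is a constant $Z$ such that most nodes satisfy
\begin{equation}\label{eq:Z}
\sum_{v\in B(o,2r)}Z_v^*\le Z .
\end{equation}
To see this, choose $D'$ so that the nodes with $|B(o,4r)|>D'$ have limiting fraction below $\varepsilon/2$. Any node $v$ is within distance $2r$ of at most $D'$ of the other nodes $o$. By \eqref{eq:Q}, the nodes with $Q_v>2CD'/\varepsilon$ have expected fraction at most $\varepsilon/(2D')+o(1)$. So $Z=D'(2CD'/\varepsilon)^{1/s}$ suffices.

\step{4}{Show that a typical node ends as a defector.}
Fix the network and a tame node $o\notin X$ that satisfies \eqref{eq:Z}. A greedy choice gives $i$ tame nodes in $B(o,2r)$ whose balls of radius $m$ are disjoint. With probability at least $1-\varepsilon$, one of these balls initially consists of defectors. By $(*)$, some node of $B(o,2r)$ defects forever with probability at least $1-2\varepsilon$.

Let $\tau$ be the first time at which no cooperator in $B(o,2r)$ has a defecting neighbor. By \eqref{eq:time} and \eqref{eq:Z}, $\E\tau\le Z/\phi(-b)$. At time $\tau$ all nodes of this ball use the same strategy, so they all defect with probability at least $1-2\varepsilon$. Applying $(*)$ at time $\tau$ gives
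\[
\Prob(o\text{ cooperates at some time }u\ge t)\le3\varepsilon+\frac Z{t\phi(-b)} .
\]
We average over $o$, the excluded nodes contributing at most $4\varepsilon+o(1)$. Letting $N\to\infty$, then $t\to\infty$, and then $\varepsilon\to0$ completes the proof.
\end{proof}

Together, the two theorems give the characterization stated in the Introduction.

\begin{corollary}
Let $(p_k)_{k\ge2}$ have finite mean, and fix $\alpha>0$, $\rho_0\in(0,1)$ and $S\in[0,1]$. Then $\rho_->0$ for every $b>1$ if and only if $(p_k)$ is heavy-tailed.
\end{corollary}

\subsection{Equilibrium frequencies of cooperators on SF networks}

\begin{theorem}\label{thm:freq}
Let $S=0$, $\alpha>0$ and $\rho_0\in(0,1)$. Let $(p_k)_{k\ge2}$ be such that $p_kk^\gamma$ is bounded above and away from zero for large $k$, where $\gamma>4$. There are constants $c,C,\Lambda>0$ such that, for all large $b$,
\[
c\,b^{-2(\gamma-2)}\le\rho_-\le\rho_+\le C\,b^{-2(\gamma-2)}\log b .
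\]
Moreover, for each $\varepsilon>0$ and all large $b$, there are $t_0,\delta>0$ such that whp, at every time in $[t_0,e^{\delta N}]$, at least a fraction $1-\varepsilon$ of the nodes with degree in $[\Lambda b^2,2\Lambda b^2]$ cooperate.
\end{theorem}

Degree of order $b$ is enough for a cooperator to earn more than its neighbors, so one might expect the exponent $\gamma-2$. However, a newly converted hub must first gain about $b$ followers, at a cost of $e^{-\Theta(b)}$ each. Its lifetime is exponential in its degree, and it repays this cost only when the degree is of order $b^2$.

\begin{proof}
Throughout, $L=b/2$, and $b$ is large compared with all constants. We have $1-\chi_L\le\eta(L)\sum_kkq_k=O(b^{2-\gamma})$.

\step{1}{Choose the hubs and the potential.}
Put $\theta=e^{-\alpha}$, $\kappa=\theta(1-\theta)/(16M_0)$ and $\mu=\alpha\kappa$, and let $0<\varepsilon\le\kappa/4$. Let $K=\Lambda b^2$, where $\Lambda$ is large in terms of $\alpha$, $M_0$ and $\rho_0$ only. Since $\gamma>4$, we have $K(1-\chi_L)\to0$. So a root with degree in $[K,2K]$ is a hub with probability tending to one as $b\to\infty$. We apply Lemma~\ref{lem:routes} with
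\[
\nu=(1-\varepsilon)\sum_{K\le k\le2K}p_k=\Theta(b^{2-2\gamma}).
\]
Then $\ell=O(\log b)$ and $\lambda^\ell=e^{-O(b\log b)}$.

Let $j_0=\lceil bM_0\rceil$ and $j_1=\lceil b^2\rceil$, and define
\[
F(j)=\begin{cases}1-\theta^{j-j_1}/2,&j\ge j_1,\\ F(j+1)/2,&j_0\le j<j_1,\\ e^{-\alpha bM_0}F(j+1)/2,&0\le j<j_0.\end{cases}
\]
Then $F(0)\ge e^{-C_1b^2}$, where $C_1$ depends only on $\alpha$ and $M_0$. For a hub that is not empty, write $j=j_h$ and set
\[
f_h=\begin{cases}F(j)&\text{if $h$ cooperates},\\ w(1+1/j)/2&\text{if $h$ defects},\end{cases}
\qquad\text{where }w=\frac{F(0)e^{-\alpha b}}{16K}.
\]

\step{2}{Bound the drift of one hub.}
Suppose that $h$ cooperates. Each low defecting neighbor flips at rate at least $e^{-\alpha bM_0}/(2M_0)$, and at rate at least $1/(2M_0)$ if $j\ge j_0$. For $j<j_1$ there are at least $K/4$ such neighbors, so
\[
\cL f_h\ge\Bigl(\frac K{8M_0}-j-1\Bigr)F(j)\ge F(0).
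\]
For $j\ge j_1$ the hub flips at rate at most $e^{\alpha(b^2/2-j)}\le\theta^{j-j_1}$, so
\[
\cL f_h\ge\theta^{j-j_1}\Bigl[\frac{(1-\theta)(K/2-j)_+}{4M_0}-\frac j{2\theta}-1\Bigr].
\]
This is at least $\theta^j$ if $j\le\kappa K$. Otherwise it is at least $-e^{-3\mu K/4}$, because $\Lambda$ is large.

Suppose that $h$ defects and $j\ge1$. Every cooperator within distance two of $h$ earns at most $b/2$. So each cooperating neighbor of $h$ flips at rate at least $1/b$, and each defecting neighbor flips at rate at most $e^{-\alpha b/2}$. The latter flips contribute at least $-2Ke^{-\alpha b/2}w$ to the drift.
\begin{itemize}
\item If $j\ge2$, the flips of cooperating neighbors contribute at least $w/(2bj)$, and a flip of $h$ raises $f_h$.
\item If $j=1$, then $h$ flips at rate at least $e^{-\alpha b}/(4K)$ and gains at least $F(0)/2$, which contributes at least $2w$. The flip of its cooperating neighbor contributes at least $-w$.
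\end{itemize}
In both cases $\cL f_h\ge w/(8bK)$.

Now call $h$ \emph{crowded} if it cooperates and $j_h\ge\kappa K/4$, and \emph{rising} if $f_h>0$ and it is not crowded. Take $\Lambda\ge4(C_1+1)/\mu$. By the estimates above and Lemma~\ref{lem:empty}, rising hubs have drift at least $e^{-\mu K/4}$. All hubs have drift at least $-e^{-3\mu K/4}$. Crowded hubs have $f_h\ge1-\varepsilon$.

\step{3}{Prove the lower bound.}
Suppose that $\rho_0n/4\le\Phi\le(1-3\varepsilon)n$. Then at most $(1-2\varepsilon)n$ hubs are crowded. If at least $\rho_0n/8$ are crowded, Lemma~\ref{lem:routes} shows that at least $\varepsilon n$ are rising. Otherwise at least $\Phi-\rho_0n/8\ge\rho_0n/8$ are rising. In both cases $\cL\Phi/n$ is bounded below by a positive number independent of $N$.

Initially, if $\Lambda>2/\rho_0$, each hub cooperates and has $j_h\ge j_1$ with probability close to $\rho_0$. These events are independent, so whp $\Phi\ge\rho_0n/3$. By Lemma~\ref{lem:drift}, whp $\Phi\ge(1-4\varepsilon)n$ throughout an interval $[t_0,e^{\delta N}]$.

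A hub has $f_h\le1/2$ unless it cooperates and has at least $b^2$ cooperating neighbors. So at least $(1-8\varepsilon)n$ hubs are in that state. Since $\varepsilon$ is arbitrary, this proves the last assertion of the theorem. The neighborhoods of hubs are disjoint, so also $\rho_-\ge(1-8\varepsilon)\nu b^2$. This is of order $b^{-2(\gamma-2)}$.

\step{4}{Show that nodes of smaller degree rarely spread cooperation.}
Call a node \emph{strong} if it cooperates and earns more than $b/2$. Strong nodes are large. Let $I_v$ indicate that $v$ is strong and has a defecting neighbor. Call a neighbor of a large node $v$ \emph{ordinary} if it is not large and has no large neighbor other than $v$. Put $a=\alpha/(32(\alpha+\log10))$. Call a large node $v$ \emph{minor} if $k_v\le ab^2$, its half-edges lead to distinct nodes, and at most $b/4$ of these are not ordinary.

In the limit tree, a root of degree at most $ab^2$ has a binomial number of neighbors that are not ordinary, with mean $O(b^{4-\gamma})\le1$. This number exceeds $b/4$ with probability at most $1/\lfloor b/4\rfloor!$. Also $\eta(ab^2)=O(b^{-2(\gamma-2)})$. So the large nodes that are not minor have expected total degree $O(b^{-2(\gamma-2)})N$.

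Fix a minor node $v$ of degree $k$, and let $i$ be the number of its ordinary neighbors that cooperate. It can be strong only if $i>b/4$. The rates satisfy the following bounds.
\begin{itemize}
\item If $v$ is not strong, $i$ increases at rate at most $ke^{-\alpha b/2}$.
\item If $v$ defects, $i$ decreases at rate at least $i/b$.
\item If $v$ cooperates and is not strong, it has a defecting neighbor and flips at rate at least $1/(2k)$.
\item If $I_v=1$, then $v$ flips at rate at least $e^{-\alpha k}/(2k)$.
\end{itemize}
Put $i_0=\lfloor b/4\rfloor$ and $\psi=e^{\alpha b/4}$, and define $G$ by
\[
\begin{array}{c|cc}
&v\text{ defects}&v\text{ cooperates}\\ \hline
i<i_0&\psi^i&(1+\frac1{2b})\psi^i\\[2pt]
i\ge i_0&(1-10^{i_0-i-1})\psi^{i_0}&\psi^{i_0}
\end{array}
\]
Both columns are nondecreasing in $i$.

Let $i<i_0$. Increases of $i$ contribute at most $2ke^{-\alpha b/4}\psi^i$ to $\cL G$. If $v$ cooperates, its flip contributes at most $-\psi^i/(4bk)$. If $v$ defects and $i\ge1$, its flip and the decreases of $i$ together contribute at most $-\psi^i/(4b)$. So $\cL G\le0$ in these cases. If $v$ defects and $i=0$, then $\cL G\le1$.

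Let $i\ge i_0$, and put $d=10^{i_0-i-1}\psi^{i_0}$. If $v$ defects, $G$ rises by at most $d$ at total rate at most $3/2$, and falls by at least $8d$ at rate at least $1/5$. So $\cL G\le0$. If $v$ cooperates, $G$ is at its maximum, and a flip of $v$ lowers it by $d\ge10^{-k-1}\psi^{i_0}$. Altogether, by the choice of $a$,
\[
\cL G\le1-\frac{\psi^{i_0}10^{-k-1}e^{-\alpha k}}{2k}\,I_v\le1-e^{\alpha b^2/40}I_v .
\]
Dynkin's formula now gives
\begin{equation}\label{eq:minor}
\frac1t\int_0^t\E I_v\,du\le e^{-\alpha b^2/40}\bigl(1+\psi^{i_0}/t\bigr).
\end{equation}

\step{5}{Count the edges between cooperators and defectors.}
Let $\Delta$ be the number of these edges. Let $V$ be the total degree of the cooperators, which is a martingale under neutral imitation \cite{SAR08}. An edge from a cooperator $v$ to a defector $u$ contributes $\phi(\pi_v-\pi_u)-\phi(\pi_u-\pi_v)$ to $\cL V$. This is at most $1$, and it is at most $-1/2$ unless $v$ is strong. Hence
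\begin{equation}\label{eq:V}
\cL V\le-\frac\Delta2+\frac32\sum_vk_vI_v .
\end{equation}
We integrate over time, using $0\le V\le H$. We apply \eqref{eq:minor} to minor nodes and $I_v\le1$ to the other large nodes. The result is
\begin{equation}\label{eq:Delta}
\limsup_{t\to\infty}\ \limsup_{N\to\infty}\ \frac1{tN}\int_0^t\E\Delta\,du=O(b^{-2(\gamma-2)}).
\end{equation}

\step{6}{Pass from edges to nodes.}
We use a standard first-moment argument for expansion. There is $c_1>0$, depending only on $(p_k)$, with the following property. For fixed $x_0\in(0,1/4]$, whp every set $U$ with total degree $xH$ and $x(1-x)\ge x_0$ has at least
\begin{equation}\label{eq:exp}
c_1x(1-x)N/\log(1/x_0)
\end{equation}
edges to its complement. Indeed, for any $\tau>0$, the probability that $U$ has exactly $m$ such edges is
\begin{multline*}
\frac{2^m(H/2)!}{m!\,\bigl(\frac{xH-m}2\bigr)!\,\bigl(\frac{(1-x)H-m}2\bigr)!}\binom H{xH}^{-1}\\
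\le(H+1)(2/\tau)^me^{\tau H/2}\,x^{xH/2}(1-x)^{(1-x)H/2}.
\end{multline*}
Here we used the multinomial expansion of $(\tau+x+(1-x))^{H/2}$ and the entropy lower bound for the binomial coefficient. Let $N_3$ be the number of nodes of degree at least three, which whp is of order $N$. The sum of the last two factors over all $U$ of total degree $xH$ is at most
\[
\prod_v\bigl(x^{k_v/2}+(1-x)^{k_v/2}\bigr)\le e^{-x(1-x)N_3},
\]
because $x^{3/2}+(1-x)^{3/2}\le1-x(1-x)$. Take $\tau=x(1-x)N_3/H$. If $c_1$ is small and $m$ is below \eqref{eq:exp}, then $(2/\tau)^m\le e^{x(1-x)N_3/4}$. A union bound over $x$ and $m$ proves the property.

It remains to keep $V/H$ away from one. Fix $\rho_0<x_1<x_2<1$. When $V/H\in[x_1,x_2]$, the bound \eqref{eq:exp} shows that $\Delta/N$ exceeds a positive constant independent of $b$. Also $\sum_vk_vI_v\le(\eta(b/2)+o(1))H$. So $\cL V\le0$ in this range, by \eqref{eq:V}. Initially $V/H\to\rho_0$ in probability. On a fixed interval $[0,t]$, the jumps of $V$ are $o(N)$, and its martingale part has variance at most $t\sum_vk_v^2=O(N)$. By Doob's inequality, whp $V/H\le x_2$ throughout $[0,t]$.

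Now apply \eqref{eq:exp} to the set of cooperators with $x_0=b^{-2(\gamma-2)}$. Whp, throughout $[0,t]$,
\[
(1-x_2)\frac VH\le x_0+\frac{\Delta\log(1/x_0)}{c_1N}.
\]
Since $\rho\le V/N$, the upper bound follows from \eqref{eq:Delta}.
\end{proof}

\section{Discussion and Conclusion}

In this paper, we have determined which configuration models, with degrees at least two and finite mean, sustain cooperation at every temptation in the weak PD under Fermi imitation. The answer depends only on whether the degree distribution has an exponential moment. A power law is not needed, since lognormal and stretched exponential tails have the same effect. A large average connectivity does not restore the threshold, and a large variance does not remove it.

The proofs confirm the asymmetry between hubs observed in \cite{WLW23}. A cooperating hub is protected by its imitators, while a defecting hub among defectors earns nothing and can be converted. The results also bear on two other points in that paper. First, a cut-off on the maximum degree, suggested there as a way to enhance cooperation, always restores extinction at large temptation, whatever its effect at moderate temptation. Second, a slightly negative sucker's payoff was reported there to make no difference. Theorem~\ref{thm:heavy} confirms this for persistence, although the range of $S$ that it allows depends on $b$.

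Several questions remain open. We prove that cooperators keep a positive frequency, and not that they form the majority, as they do in simulations at moderate temptation. We do not know the order of the equilibrium frequency for $2<\gamma\le4$, a range that includes the Barab\'asi--Albert distribution. Finally, for fixed $S<0$ a newly converted hub has a large negative payoff, so hubs can no longer renew one another cheaply. We expect, but have not proved, that an extinction threshold then exists even on SF networks.

\end{document}
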